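# A short convergence proof for adaptive first-order methods under relative strong convexity

Claude

*Autonomous unpublished manuscript*

This article gives a simpler proof of the main convergence theorem of Savchuk, Titov, Stonyakin and Alkousa for relatively strongly convex problems, in both its adaptive and its universal form. The known proofs unroll an inhomogeneous recurrence and estimate the resulting weighted sums. We pass to the best objective value first. Either this value is already within the tolerance of the method, or every step contracts the Bregman divergence to the solution. Both parts of the convergence estimate then follow by omitting non-negative terms from one inequality. The constants are unchanged, the assumption $L_i\geqslant\mu$ is removed, and the complexity bound $O\big(\frac{M^2}{\mu\varepsilon}\log\frac1\varepsilon\big)$ is proved together with the line-search bound that it requires. We also recover the estimates for the variants with an adaptive tolerance, and show that their complexity bound needs a condition on the initial parameters.

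Keywords: relative strong convexity, relative Lipschitz continuity, adaptive method, universal method, Bregman divergence, inexact oracle

## 1. Introduction

Many convex objectives are neither smooth nor Lipschitz-continuous with respect to a norm, but have such properties with respect to a Bregman divergence $V$. Gradient-type methods retain dimension-free guarantees for these objectives, in the relatively smooth case [Bauschke, Bolte, Teboulle, 2017; Lu, Freund, Nesterov, 2018] and in the relatively Lipschitz-continuous case [Lu, 2019]. The rates improve when $f$ is *relatively $\mu$-strongly convex* on the feasible set $Q$, that is, when $\mu>0$ and

$$f(x)+\langle\nabla f(x),y-x\rangle+\mu V(y,x)\leqslant f(y)\qquad\forall x,y\in Q. \tag{1}$$

For this class, [Savchuk et al., 2022] studied backtracking methods whose acceptance test contains an artificial tolerance, in the manner of [Nesterov, 2015]. Their main result is a convergence estimate in terms of the accepted parameters $L_i$, together with a complexity bound. It appears as their Theorem 1 for the adaptive method and as their Theorem 4 for the universal method.

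The shortest earlier proof of such an estimate known to us is that of [Stonyakin et al., 2021, Theorem 3.1], and [Savchuk et al., 2022] follows the same plan. A one-step inequality is unrolled into a sum whose weights involve products of the factors $1-\mu/L_i$. The objective values are then replaced by their minimum, and the total weight is bounded from below in two ways. The case $L_N\leqslant\mu$ is treated separately.

We take the minimum before iterating. If the best objective gap exceeds the tolerance, then the gap absorbs the tolerance at every step, and the recurrence becomes a plain contraction. The product weights, the estimates of their sum and the separate case all disappear.

The ingredients have precedents. The one-step inequality is the three-point inequality of [Chen, Teboulle, 1993], which we reprove. Arguing from the supposition that all gaps are large is classical for subgradient methods; see, for example, [Nedić, Bertsekas, 2001]. Its closest use is in [Kunstner et al., 2026, Theorem 9], where it gives a Bregman contraction for a Polyak-type method that knows the optimal value and has no tolerance or backtracking test. We write the acceptance test through the minimum of a model, as in [Guigues, Liang, Monteiro, 2024]. The use of the reversed divergence in the universal test comes from [Stonyakin et al., 2021b]. What we add is the short derivation of the full estimate from these ingredients. No outside result is invoked in the proofs.

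Section 2 fixes the notation and describes the methods. Sections 3 and 4 state the adaptive and universal forms of the main theorem. Section 5 treats adaptive tolerances and inexact oracles. The proofs are in the appendices. The restart scheme of [Savchuk et al., 2022, Theorem 6] concerns a different method and a problem with functional constraints, and is not considered here.

The results are the following.

- We prove Theorems 1 and 4 of [Savchuk et al., 2022] by one short argument, without the assumption $L_i\geqslant\mu$.
- We give an explicit number of iterations for every initial value $L_0$.
- We recover the estimates in Theorems 2, 3 and 5 of that paper. Their complexity assertions fail for arbitrary $L_0,\delta_0$, and we prove them under a condition on $\delta_0/L_0$.

## 2. Basic definitions and notations

Let $Q\subset\mathbb R^n$ be closed and convex, and let the convex function $f$ attain its minimum $f_*$ over $Q$ at $x_*$. By $\nabla f(x)$ we mean the subgradient supplied to the method at $x$. A convex, continuously differentiable function $d$ on $Q$ defines the divergence

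$$V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\geqslant0 .$$

The function $f$ is *$M$-relatively Lipschitz-continuous*, where $M>0$, if the first inequality in

$$\langle\nabla f(x),x-y\rangle\leqslant M\sqrt{2V(y,x)}\leqslant LV(y,x)+\frac{M^2}{2L} \tag{2}$$

holds for all $x,y\in Q$. The second holds for every $L>0$ by the inequality of arithmetic and geometric means. The function $f$ is *$L_f$-relatively smooth* if $f(y)\leqslant f(x)+\langle\nabla f(x),y-x\rangle+L_fV(y,x)$ for all $x,y\in Q$.

A *trial step* from $x\in Q$ with parameter $L>0$ minimizes a model of $f$:

$$\varphi(y)=f(x)+\langle\nabla f(x),y-x\rangle+LV(y,x),\qquad x^+\in\arg\min_{y\in Q}\varphi(y),\qquad m=\varphi(x^+). \tag{3}$$

As in [Savchuk et al., 2022], these subproblems are assumed to be solvable. Given a tolerance $\delta$, the step is checked by the adaptive test or by the universal test:

$$\text{(A)}\quad f(x)\leqslant m+\delta,\qquad\qquad\text{(U)}\quad f(x^+)\leqslant m+\delta .$$

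**General scheme.** Choose $\varepsilon>0$, $x_0\in Q$, $L_0>0$ and, where needed, $\delta_0>0$. For $i=1,2,\dots$:

1. Make trial steps from $x=x_{i-1}$ with $L=\frac12L_{i-1},\,L_{i-1},\,2L_{i-1},\dots$ until the test holds.
2. Record the accepted values as $(x_i,L_i,\delta_i)=(x^+,L,\delta)$.

Algorithms 1–4 of [Savchuk et al., 2022] are the following instances.

| Algorithm | Test | Tolerance $\delta$ | Tested point $z_i$ |
|---|---|---|---|
| 1 | (A) | $\varepsilon/2$ | $x_{i-1}$ |
| 2 | (A) | $\delta_0L/L_0$ | $x_{i-1}$ |
| 3 | (U) | $\delta_0L/L_0$ | $x_i$ |
| 4 | (U) | $3\varepsilon/4$ | $x_i$ |

In Algorithms 2 and 3, the values $L$ and $\delta$ are halved and doubled together, which gives the formula in the table.

Let $R>0$ satisfy $V(x_*,x_0)\leqslant R^2$. For $N\geqslant1$ put

$$E_N=\min_{1\leqslant i\leqslant N}f(z_i)-f_*,\qquad 
B_N=\min\left\{\max\Big\{0,\ L_N\prod_{i=1}^N\Big(1-\frac\mu{L_i}\Big)\Big\},\ \Big(\sum_{i=1}^N\frac1{L_i}\Big)^{-1}\right\}. \tag{4}$$

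Iteration counts will be expressed through

$$K(\Lambda)=\max\Big\{0,\Big\lceil\log_2\frac{L_0}\Lambda\Big\rceil\Big\}+\Big\lceil\frac\Lambda\mu\ln\Big(1+\frac{4\Lambda R^2}\varepsilon\Big)\Big\rceil. \tag{5}$$

The notation $O(\cdot)$ refers to $\varepsilon\to0$.

## 3. The adaptive algorithm for relatively Lipschitz-continuous problems

The following statement contains Theorem 1 of [Savchuk et al., 2022].

**Theorem 1.** *Suppose that $f$ satisfies* (1). *After any $N\geqslant1$ iterations of Algorithm* 1,

$$\min_{0\leqslant i\leqslant N-1}f(x_i)-f_*\leqslant B_NV(x_*,x_0)+\frac\varepsilon2. \tag{6}$$

*If $f$ is also $M$-relatively Lipschitz-continuous, then every line search terminates, and the left-hand side is at most $\varepsilon$ as soon as*

$$N\geqslant K\Big(\frac{2M^2}\varepsilon\Big)=O\Big(\frac{M^2}{\mu\varepsilon}\log\frac1\varepsilon\Big).$$

See Appendix A for the proof.

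REMARK 1. No lower bound on $L_i$ is assumed. The proof shows that if $L_i\leqslant\mu$ for some $i\leqslant N$, then already $E_N\leqslant\varepsilon/2$.

## 4. The universal method for relatively strongly convex functions

With test (U), the same argument also covers relatively smooth objectives. The next statement contains Theorem 4 and Remark 2 of [Savchuk et al., 2022].

**Theorem 2.** *Suppose that $f$ satisfies* (1). *After any $N\geqslant1$ iterations of Algorithm* 4,

$$\min_{1\leqslant i\leqslant N}f(x_i)-f_*\leqslant B_NV(x_*,x_0)+\frac{3\varepsilon}4. \tag{7}$$

*Every line search terminates, and the left-hand side is at most $\varepsilon$, in each of the following cases:*

- *$f$ is $M$-relatively Lipschitz-continuous and $N\geqslant K(4M^2/\varepsilon)=O\big(\frac{M^2}{\mu\varepsilon}\log\frac1\varepsilon\big)$;*
- *$f$ is $L_f$-relatively smooth and $N\geqslant K(2L_f)=O\big(\frac{L_f}\mu\log\frac1\varepsilon\big)$.*

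See Appendix B for the proof.

## 5. Variants with an adaptive tolerance and an inexact oracle

This section is not needed for Theorems 1 and 2. We use the relative version, from [Savchuk et al., 2022], of the oracle of [Devolder, Glineur, Nesterov, 2013]. Its error is denoted by $\eta$ to distinguish it from the tolerance.

**Definition 1.** An $(\eta,L_f,V,\mu)$-oracle returns, at each $x\in Q$, a pair $(f_\eta(x),g_\eta(x))$ with

$$\mu V(y,x)\leqslant f(y)-f_\eta(x)-\langle g_\eta(x),y-x\rangle\leqslant L_fV(y,x)+\eta\qquad\forall y\in Q. \tag{8}$$

Algorithm 5 is Algorithm 3 with $(f_\eta,g_\eta)$ in place of $(f,\nabla f)$ in the model and the test. For $\eta=0$ it coincides with Algorithm 3 for the subgradients $\nabla f=g_0$.

**Theorem 3.** *Consider Algorithm* 2 *or* 3 *under* (1), *with $\eta=0$, or Algorithm* 5 *under* (8).

(a) *Suppose that $L_1,\dots,L_N\geqslant\mu$. Put $q_i=\prod_{k=i+1}^N(1-\mu/L_k)$ for $0\leqslant i\leqslant N$, and $S=\sum_{i=1}^Nq_i/L_i$. Then*

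$$E_N\leqslant L_Nq_0V(x_*,x_0)+\eta+\frac1S\sum_{i=1}^N\frac{\delta_iq_i}{L_i}. \tag{9}$$

(b) *Suppose that $\eta=0$ and that $f$ is $M$-relatively Lipschitz-continuous. Let $\kappa=\frac12$ for test* (A) *and $\kappa=\frac32$ for test* (U). *Let $s$ be the least integer for which $(\Lambda,\sigma)=2^s(L_0,\delta_0)$ satisfies $\Lambda\sigma\geqslant\kappa M^2$, and put $j=\max\{0,-s\}$. Then, for $N>j$,*

$$E_N\leqslant\sigma+\frac{2\Lambda M^2}{\mu^2}\,e^{-\mu(N-j)/\Lambda}. \tag{10}$$

*If $\theta\varepsilon\leqslant\sigma\leqslant\frac34\varepsilon$ for a constant $\theta>0$, then $E_N\leqslant\varepsilon$ after $j+O\big(\frac{M^2}{\mu\varepsilon}\log\frac1\varepsilon\big)$ iterations. This condition holds, for example, when $\delta_0/L_0=\varepsilon^2/(16M^2)$.*

See Appendix C for the proof. Part (a) gives estimates (13), (17) and (25) of [Savchuk et al., 2022]. The weights belong to its statement, so for this part we use the usual weighted summation.

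REMARK 2. Some condition on $L_0,\delta_0$ is necessary for the complexity bound. Take $Q=[-1,1]$, $d(x)=x^2/2$ and $f(x)=x^2/2+x^4/4$. Then $\mu=1$, $M=2$, and the exact oracle satisfies (8) with $\eta=0$ and $L_f=4$. Start from $x_0=1$, $L_0=1$, $\delta_0=2$.

For $x=\pm1$ and $L\leqslant1$ we have $x^+=-x$ and $m=f(x)-4+2L$. Both tests therefore read $4-2L\leqslant\delta$. At each iteration the pair $(L,\delta)=(\frac12,1)$ is rejected and $(1,2)$ is accepted. Hence $L_i=\mu$, $x_i=(-1)^i$ and $E_N=\frac34$ for every $N$. Thus the complexity assertions of Theorems 2, 3 and 5 of [Savchuk et al., 2022] cannot hold for arbitrary initial parameters. Their Theorems 1 and 4 are unaffected.

## 6. Conclusions

As long as the objective gaps exceed the tolerance, the adaptive and universal methods contract the divergence to the solution. This observation gives the main estimate of [Savchuk et al., 2022] with its original constants and with one assumption fewer. Relative Lipschitz continuity or relative smoothness is needed in Theorems 1 and 2 only to bound the accepted parameters. When the tolerance is adapted together with $L$, the same argument applies, but the guaranteed accuracy depends on the ratio $\delta_0/L_0$.

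## Appendix A. The proof of Theorem 1

**One step.** In (3), the function $\varphi-Ld$ is affine, so $\varphi(y)=m+\langle\nabla\varphi(x^+),y-x^+\rangle+LV(y,x^+)$. The middle term is non-negative on $Q$, because $x^+$ minimizes $\varphi$ there. Bounding $\varphi(y)$ from above by (1) gives

$$m+LV(y,x^+)\leqslant f(y)+(L-\mu)V(y,x)\qquad\forall y\in Q. \tag{11}$$

Write $v_i=V(x_*,x_i)$. An accepted step has $f(z_i)\leqslant m+\delta_i$, so (11) at $y=x_*$ yields

$$f(z_i)-f_*-\delta_i+L_iv_i\leqslant(L_i-\mu)v_{i-1}. \tag{12}$$

**The estimate.** Let $\delta$ be an upper bound for $\delta_1,\dots,\delta_N$ (here $\delta=\varepsilon/2$), and put $\Delta=E_N-\delta$. We must show that $\Delta\leqslant B_Nv_0$. Since $B_N\geqslant0$, we may assume $\Delta>0$. By (12),

$$\Delta+L_iv_i\leqslant(L_i-\mu)v_{i-1},\qquad i=1,\dots,N. \tag{13}$$

The left-hand side is positive, so every $L_i$ exceeds $\mu$.

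Omitting $\mu$ in (13) gives $\Delta/L_i\leqslant v_{i-1}-v_i$, and hence $\Delta\sum_{i=1}^N1/L_i\leqslant v_0$.

Omitting $\Delta$ instead gives $v_i\leqslant(1-\mu/L_i)v_{i-1}$. Use this for $i<N$, and omit $L_Nv_N$ for $i=N$:

$$\Delta\leqslant(L_N-\mu)v_{N-1}\leqslant L_N\prod_{i=1}^N\Big(1-\frac\mu{L_i}\Big)v_0. \tag{14}$$

These two bounds prove (6).

**The number of iterations.** For any trial step, (2) at $y=x^+$ says that

$$f(x)-m\leqslant\frac{M^2}{2L}. \tag{15}$$

With $\Lambda=2M^2/\varepsilon$, every trial with $L\geqslant\Lambda/2$ is therefore accepted. At iteration $i$, either the first trial is accepted or $L_i/2$ was rejected, so $L_i\leqslant\max\{L_{i-1}/2,\Lambda\}$. Consequently $L_i\leqslant\Lambda$ for all $i>j:=\max\{0,\lceil\log_2(L_0/\Lambda)\rceil\}$.

Let $N\geqslant K(\Lambda)$. If $\Delta>0$, all factors in the product in (14) lie in $(0,1)$, and those with $i>j$ are at most $e^{-\mu/\Lambda}$. By (5),

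$$\Delta\leqslant\Lambda R^2e^{-\mu(N-j)/\Lambda}\leqslant\frac\varepsilon4 .$$

Thus $E_N\leqslant\delta+\varepsilon/4\leqslant\varepsilon$, whatever the sign of $\Delta$. □

## Appendix B. The proof of Theorem 2

The first two parts of Appendix A hold for either test. With $\delta=3\varepsilon/4$ they give (7). The last part needs only a number $\Lambda$ such that every trial with $L\geqslant\Lambda/2$ is accepted.

If $f$ is $L_f$-relatively smooth, then $f(x^+)\leqslant m$ for $L\geqslant L_f$, so we take $\Lambda=2L_f$.

Let $f$ be $M$-relatively Lipschitz-continuous. Inequality (11) at $y=x$ gives $LV(x,x^+)\leqslant f(x)-m$. By convexity and (2),

$$f(x^+)-f(x)\leqslant\langle\nabla f(x^+),x^+-x\rangle\leqslant LV(x,x^+)+\frac{M^2}{2L}\leqslant f(x)-m+\frac{M^2}{2L}.$$

Adding $f(x)-m$ and using (15), we obtain

$$f(x^+)-m\leqslant\frac{3M^2}{2L}. \tag{16}$$

Test (U) therefore holds for $L\geqslant2M^2/\varepsilon$, so we take $\Lambda=4M^2/\varepsilon$. □

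## Appendix C. The proof of Theorem 3

(a) For Algorithm 5, the left inequality in (8) replaces (1) in the derivation of (11). The right inequality at $y=x$ gives $f\leqslant f_\eta+\eta$, so an accepted step has $f(z_i)\leqslant m+\delta_i+\eta$. Thus, for all three algorithms, (12) holds with $\delta_i+\eta$ in place of $\delta_i$. Multiplying it by $q_i/L_i\geqslant0$ gives

$$\frac{q_i}{L_i}\,(E_N-\eta-\delta_i)\leqslant q_{i-1}v_{i-1}-q_iv_i .$$

The right-hand sides sum to at most $q_0v_0$. Dividing by $S\geqslant1/L_N$ gives (9).

(b) Every trial pair $(L,\delta)$ has the form $2^t(L_0,\delta_0)$ with an integer $t$. By (15) or (16), it is accepted when $L\delta\geqslant\kappa M^2$, that is, when $t\geqslant s$. Hence $L_i\leqslant\max\{L_{i-1}/2,\Lambda\}$. It follows that $L_i\leqslant\Lambda$ and $\delta_i\leqslant\sigma$ for $i>j$.

If $E_N\leqslant\sigma$, then (10) is immediate. Otherwise, the argument for (14), applied to iterations $j+1,\dots,N$ with $\Delta=E_N-\sigma$, gives

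$$E_N-\sigma\leqslant\Lambda e^{-\mu(N-j)/\Lambda}v_j .$$

As in [Kunstner et al., 2026, Lemma 10], inequalities (1) and (2) imply

$$\mu v_j\leqslant\langle\nabla f(x_j),x_j-x_*\rangle\leqslant M\sqrt{2v_j}.$$

Thus $v_j\leqslant2M^2/\mu^2$, which proves (10).

By the minimality of $s$, we have $M^2/2\leqslant\Lambda\sigma<4\kappa M^2\leqslant6M^2$. If $\theta\varepsilon\leqslant\sigma\leqslant\frac34\varepsilon$, then $\Lambda<6M^2/(\theta\varepsilon)$, and (10) gives $E_N\leqslant\varepsilon$ once

$$N\geqslant j+\frac\Lambda\mu\ln\Big(1+\frac{8\Lambda M^2}{\mu^2\varepsilon}\Big).$$

This is the stated bound. Finally, $\sigma^2=(\delta_0/L_0)\Lambda\sigma$. For $\delta_0/L_0=\varepsilon^2/(16M^2)$ this lies between $\varepsilon^2/32$ and $3\varepsilon^2/8$, so $\varepsilon/6\leqslant\sigma\leqslant3\varepsilon/4$. □
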